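# Proximity Algorithms: The Best Choice of the Inner Set at High Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The basic proximity algorithm for a convex set $C$ computes a contact point and moves to the nearest point of an inner set containing that point and the current iterate. The inner set may be any such closed convex subset of the hull of the points found so far. The best worst-case performance over all such choices is determined at high precision.

For sets in the unit ball of $\mathbf R^n$, with $n\ge3$ and both stopping tolerances equal to $e^{-L}$, $L\ge40n$, the best choice needs $\Theta(nL^2)$ iterations. Triangles attain this order. Methods that, like Wolfe's, only keep or discard the initial point and the contact points all need at least $2^{n-1}-1$ iterations on one polytope, at absolute tolerance $2^{-10n^2}$. The bounds count contact points, not arithmetic operations.

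## Introduction

In collision detection, optimal control and nondifferentiable optimization, one often needs the minimum norm point of a convex set that is accessible only through its support function. Hauser [H2] placed the classical methods for this task in a single scheme. Given $x_i$, the scheme finds a contact point $y_i$, chooses a convex set $C_i$ containing $x_i$ and $y_i$, and moves to the nearest point of $C_i$.

Gilbert [G1], following Frank and Wolfe [F1], uses a segment. Barr [B1] adds some old contact points. Hauser's extension of Wolfe's method [W1] keeps the vertices of the nearest face, as does the GJK algorithm [G2]. The fully corrective method keeps everything. Hauser asked how $C_i$ should be chosen, and left open what can be gained by keeping additional points selectively.

Earlier analyses mostly treat one choice at a time. Lacoste-Julien and Jaggi [L1] obtain linear rates that depend on the shape of a polytope. De Loera, Haddock and Rademacher [D1] give an exponential example for one insertion rule of Wolfe's method, and Disser and Mosis [D2] do so for its original rule. The lower bounds of Lan [L2] and Pokutta [P1] cover whole classes of methods, but use large or infinite dimension. Outside the scheme, with freely chosen directions, Halbey, Welzel and Pokutta [H1] reach error $e^{-L}$ with $O(n^2L)$ contact points.

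We consider all choices of $C_i$ within the hull of the known points. Let $C$ lie in the unit ball of $\mathbf R^n$, and let both stopping tolerances be $e^{-L}$, $L\ge1$. We prove three results.

1. A choice of triangles $C_i$ terminates in $O(nL^2+n^2L)$ iterations on every such set (Theorem 2.15).
2. If $n\ge3$ and $L\ge40\log n$, there is a polytope on which every choice needs $\Omega(nL^2)$ iterations (Theorem 3.1). Thus, even in $\mathbf R^3$, no choice converges linearly with constants depending only on the dimension.
3. If each iterate is the nearest point in the hull of a subset of the initial and contact points, exponentially many iterations can be necessary with $L=O(n^2)$ (Theorem 3.7).

The upper bound uses two classical tools: the universal barrier of Nesterov and Nemirovskii [N1], in Güler's integral form [G4], and the centroid cuts of Levin [L3] and Newman [N2]. The difficulty is that the scheme may not allow a move to the center. The third result uses a binary counter, an idea familiar from examples in the tradition of Klee and Minty [K1].

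Section 1 collects the facts about the barrier. Section 2 gives the algorithm and its analysis. Section 3 proves the lower bounds.

## 1. Preliminaries

Write $f(x)=\frac12\|x\|^2$. Let $\mathrm{co}(K)$ be the convex hull of $K$, and let $\mathrm{Nr}(K)$ be the minimum norm point of a closed convex set $K$. For $p\in K$,

$$p=\mathrm{Nr}(K)\iff\langle p,q-p\rangle\ge0\quad\forall q\in K.\tag{1.1}$$

We shall often use the identity

$$f(x)-f(p)=\langle p,x-p\rangle+\tfrac12\|x-p\|^2.\tag{1.2}$$

A vector $a$ is *normal* to $K$ at $p$ if $\langle a,q-p\rangle\le0$ for all $q\in K$. A *contact point at* $x$ is a minimizer $y$ of $\langle x,\cdot\rangle$ over $C$. The *gap at* $x$ is $\langle x,x-y\rangle$.

Fix $\delta>0$. For a polytope $P$ in the unit ball of $\mathbf R^n$ and $x\in P$, define

$$A(v)=\max_{q\in P}\langle v,q-x\rangle+\delta\|v\|,\qquad B_P(x)=\log\int_{\mathbf R^n}e^{-A(v)}\,dv.\tag{1.3}$$

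Up to a constant, $B_P$ is the universal barrier of the $\delta$-neighborhood of $P$. Let $\pi$ be the log-concave probability measure with density proportional to $e^{-A}$, and let $\bar v$ be its mean. We call $A,\pi,\bar v$ the *data of* $(P,x)$.

As the logarithm of a Laplace transform, $B_P$ is convex and smooth near $P$, with $\nabla B_P(x)=\bar v$. Enlarging $P$ cannot increase $B_P(x)$. Since $\delta\|v\|\le A(v)\le(2+\delta)\|v\|$, all the values $B_P(x)$ lie in one interval of length

$$V=n\log(1+2/\delta).\tag{1.4}$$

We use Grünbaum's inequality [G3] in the following form [L4]: *a closed halfspace containing the mean of a log-concave probability density has probability at least $1/e$.*

**Lemma 1.5.** The data of $(P,x)$ have the following properties.

(a) $\int A\,d\pi=n$. Hence $\int\max\{0,\langle v,q-x\rangle\}\,d\pi\le n$ for $q\in P$.

(b) If $A(a)\le1$, then $\pi(S+a)\ge\pi(S)/e$ for every measurable set $S$.

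(c) If $A(a)\le1$, then for every $d$,
$$\pi\{v:\ |\langle v,d\rangle|\ge\tfrac12|\langle a,d\rangle|\}\ge\tfrac14 .$$

(d) If $a$ is normal to $P$ at $x$, then $\langle\bar v,a\rangle\ge0$.

**Proof.** For (a), differentiate $\int e^{-sA}=s^{-n}\int e^{-A}$ at $s=1$. Part (b) follows from $A(v+a)\le A(v)+A(a)$.

The complement $S$ of the set in (c) is disjoint from $S+a$. Thus $(1+1/e)\pi(S)\le1$, which proves (c).

For (d), assume $a\ne0$ and $\langle v,a\rangle\ge0$. Let $v'$ be the reflection of $v$ in $a^\perp$. Then $\|v\|=\|v'\|$, and $v-v'$ is a nonnegative multiple of $a$, so $A(v)\le A(v')$. Integrating over these pairs proves (d). ⊠

## 2. Theory and Algorithms

### 2.1. Problem and Basic Algorithm

We take the problem and the basic algorithm from [H2], with $C$ scaled into the unit ball.

**Problem 2.1.** Let $C$ be a convex subset of the unit ball of $\mathbf R^n$ on which every linear function attains its minimum. Given $x_0\in C$ and $\epsilon,\rho\in(0,1)$, find $x\in C$ such that $\|x\|<\epsilon$ or $\|x\|-\inf_{q\in C}\|q\|<\rho\|x\|$. ⊠

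**Algorithm 2.2**

Step 0: Set $i=0$.

Step 1: Stop if $\|x_i\|<\epsilon$.

Step 2: Obtain a contact point $y_i$ at $x_i$, and put $\Delta_i=\langle x_i,x_i-y_i\rangle$.

Step 3: Stop if $\Delta_i<\rho\|x_i\|^2$.

Step 4: Choose a closed convex set $C_i\subset C$ containing $x_i$ and $y_i$. Put $x_{i+1}=\mathrm{Nr}(C_i)$.

Step 5: Increase $i$ by one and return to Step 1. ⊠

Either stop solves the problem, because $\|q\|\ge\|x_i\|-\Delta_i/\|x_i\|$ for all $q\in C$. Whenever Step 4 is reached, $\Delta_i\ge\omega$, where $\omega=\rho\epsilon^2$.

Put $E_i=f(x_i)-\inf_Cf$. Convexity gives $E_i\le\Delta_i$. Minimizing over $[x_i,y_i]$ decreases $f$ by at least $\min\{\Delta_i/2,\Delta_i^2/8\}$, and $\Delta_i\le2$. Therefore

$$\Delta_i^2/8\le E_i\le\Delta_i.\tag{2.3}$$

### 2.2. Selection of the Set $C_i$

The part of $C$ known before iteration $i$ is
$$P_i=\mathrm{co}\{x_0,y_0,\dots,y_{i-1}\}.$$
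A *rule* is any way of performing Step 4 with $C_i\subset P_{i+1}$. All our results allow arbitrary ties among contact points.

**Lemma 2.4.** A point $p\in P_{i+1}$ can be produced by a rule if and only if

$$\langle p,x_i-p\rangle\ge0\quad\text{and}\quad\langle p,y_i-p\rangle\ge0.\tag{2.5}$$

It is then produced by the triangle $C_i=\mathrm{co}\{x_i,y_i,p\}$.

**Proof.** Both assertions follow from (1.1). ⊠

We want $p$ to lie deep in $P_{i+1}$, as measured by the barrier. The first condition in (2.5) can be met by adjusting the weight of the barrier. To meet the second, we sometimes tilt the objective. We shall see that the contact point following a tilted step either makes progress or permits an untilted step.

For the rest of this section, $\delta=\omega^2/(64n)$.

### 2.3. A Centering Subprocedure

**Subprocedure 2.6**

Given: a polytope $P\subset C$ containing $x$ and a contact point $y$ at $x$, where the gap satisfies $\Delta\ge\omega$ and $f(x)-\min_Pf<\Delta/8$; a number $0<\bar t\le\Delta/(250n^2)$; and a tilt $\kappa\in\{0,2n/\Delta\}$.

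Step 1: For $0\le t\le\bar t$, define

$$p(t)=\arg\min_{p\in P}\Big\{f(p)-\frac{\kappa t}{2}\|p-x\|^2+tB_P(p)\Big\}.\tag{2.7}$$

Step 2: Let $t$ be the largest number in $[0,\bar t]$ for which $\langle p(t),x-p(t)\rangle\ge0$. Return $p=p(t)$. ⊠

Since $\kappa\bar t\le1/2$, the objective is strongly convex and $p(\cdot)$ is continuous. The point $p(0)=\mathrm{Nr}(P)$ passes the test, so Step 2 is well defined.

For any $t\in[0,\bar t]$, write $p=p(t)$ and $z=p+\kappa t(x-p)$. With the data of $(P,p)$, the optimality condition for $t>0$ is

$$-z/t=\bar v+a,\qquad a\text{ normal to }P\text{ at }p.\tag{2.8}$$

By Lemma 1.5(a), and by (1.1) when $t=0$,

$$\langle z,q-p\rangle\ge-t\langle\bar v,q-p\rangle\ge-tn\quad\forall q\in P.\tag{2.9}$$

**Lemma 2.10.** Let $p,t$ be found by Subprocedure 2.6, and put $D=f(x)-f(p)$.

(a) $B_P(p)\le B_P(x)+D/\bar t$.

(b) If $\kappa=2n/\Delta$, then $\langle p,y-p\rangle\ge0$.

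(c) If $t<\delta$, then $f(p)-\min_Pf\le2n\delta$.

**Proof.** Both terms on the right of (1.2) are nonnegative, and their sum is $D<\Delta/8$.

(a) For $0<s\le\bar t$, convexity of $B_P$ and (2.9) give
$$B_P(p(s))-B_P(x)\le\frac{\langle p(s),x-p(s)\rangle}{s}+\kappa\|x-p(s)\|^2 .$$
Recall that $\kappa\le1/(2\bar t)$. If $t=\bar t$, take $s=t$. Otherwise the first term on the right is negative for all $s>t$, and we let $s$ decrease to $t$.

(b) We have $\langle x,x-p\rangle\le2D\le\Delta/4$. By (2.9),
$$(1-\kappa t)\langle p,y-p\rangle=\langle z,y-p\rangle+\kappa t\big(\Delta-\langle x,x-p\rangle\big)\ge-tn+\tfrac32tn\ge0 .$$

(c) Let $q=\mathrm{Nr}(P)$. By (2.9),
$$\begin{aligned}f(p)-f(q)&=\langle p,p-q\rangle-\tfrac12\|p-q\|^2\\&\le tn+\kappa t\|x-p\|\,\|p-q\|-\tfrac12\|p-q\|^2\\&\le tn+(\kappa t)^2D\le2tn .\end{aligned}$$
⊠

The next lemma says when a new point lowers the barrier by a fixed amount.

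**Lemma 2.11.** Suppose that Subprocedure 2.6 finds $t\ge\delta$. If $y'\in C$ satisfies $\langle z,p-y'\rangle\ge11nt$, then
$$B_{\mathrm{co}(P\cup\{y'\})}(p)\le B_P(p)-\tfrac1{20}.$$

**Proof.** Use the data of $(P,p)$ and the vector $a$ in (2.8). By Lemma 1.5(d),
$$\|a\|^2\le\langle a,\bar v+a\rangle\le\|a\|\,\|z\|/t .$$
Since $\|z\|\le1$, it follows that $A(a)=\delta\|a\|\le1$. Grünbaum's and Markov's inequalities show that
$$S=\{v:\ \langle v-\bar v,y'-p\rangle\ge0,\ A(v)\le10n\}$$
has probability at least $1/e-1/10>1/4$. Hence $\pi(S+a)\ge1/(4e)$. For $v\in S$,
$$\max_{q\in P}\langle v+a,q-p\rangle\le10n,\qquad\langle v+a,y'-p\rangle\ge\langle z,p-y'\rangle/t\ge11n .$$
Adding $y'$ therefore increases $A$ by at least one on $S+a$, and decreases it nowhere. The integral in (1.3) is multiplied by at most $1-(1-1/e)/(4e)<e^{-1/20}$. ⊠

A point lying far behind an earlier iterate does not require a tilt.

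**Lemma 2.12.** Let $u\in C$ have gap $\Gamma\ge\omega$. Suppose that Subprocedure 2.6 is called with $\kappa=0$, and that
$$\|x\|\le\|u\|,\qquad\langle u,y-u\rangle\ge19n\Gamma .$$
Then its output satisfies $\langle p,y-p\rangle\ge0$.

**Proof.** Use the data of $(P,p)$. Since $\|p\|\le\|x\|\le\|u\|$, we have $\langle u,p\rangle\le\|u\|^2$. Thus $\langle u,p-q\rangle\le\Gamma$ for all $q\in P$, and $a=-u/(\Gamma+\delta)$ satisfies $A(a)\le1$. Also $|\langle a,y-p\rangle|\ge18n$, because $\delta\le\Gamma/64$.

Put $X(v)=\langle v,y-p\rangle$. Lemma 1.5(c) gives $\int|X|\,d\pi\ge9n/4$, while Lemma 1.5(a) gives $\int\max\{0,X\}\,d\pi\le n$. Hence $\langle\bar v,y-p\rangle\le2n-9n/4<0$. Now apply (2.9), in which $z=p$. ⊠

When $t<\delta$, Lemma 2.11 is unavailable. In that case the iterate is almost optimal in the known polytope, and Gilbert's step makes progress.

**Lemma 2.13.** Suppose that $\Delta_i\ge\omega$ and
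$$f(x_i)-\min_{P_i}f\le2n\delta,\qquad f(x_i)-\min_{P_{i+1}}f<\Delta_i/8 .$$
Then $p=\mathrm{Nr}([x_i,y_i])$ satisfies
$$B_{P_{i+1}}(p)\le B_{P_i}(x_i)+\frac{8n\,(f(x_i)-f(p))}{\Delta_i}-\frac1{20}.$$

**Proof.** Drop the subscripts on $x,y,\Delta$, and use the data of $(P_i,x)$. Put $\gamma=\Delta/\|y-x\|^2$. If $\gamma\ge1/4$, moving a quarter of the way to $y$ would decrease $f$ by at least $\Delta/8$. Thus $\gamma<1/4$ and $p=x+d$, where $d=\gamma(y-x)$. Moreover,
$$f(x)-f(p)=\gamma\Delta/2,\qquad-\langle x,d\rangle=\|d\|^2,\qquad\|d\|\ge\omega/2 .$$

The set $P_{i+1}-p$ contains $(1-2\gamma)(P_i-x)+[-d,d]$. The function in (1.3) for $(P_{i+1},p)$ is therefore at least $(1-2\gamma)(A(v)+|\langle v,d\rangle|)$. Rescaling $v$ gives
$$B_{P_{i+1}}(p)-B_{P_i}(x)\le-n\log(1-2\gamma)+\log\int e^{-|\langle v,d\rangle|}\,d\pi .$$
The first term is at most $4n\gamma=8n(f(x)-f(p))/\Delta$.

To bound the second, let $q=\mathrm{Nr}(P_i)$. By (1.1) and (1.2), $\langle q,x-q\rangle\le2n\delta$ and $\|x-q\|\le\omega/4\le\|d\|/2$. Hence $a=-q/(3n\delta)$ satisfies
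$$A(a)\le1,\qquad\langle a,d\rangle\ge\frac{\|d\|^2}{6n\delta}\ge2 .$$
By Lemma 1.5(c), the integral is at most $1-(1-1/e)/4<e^{-1/20}$. ⊠

### 2.4. The Complete Algorithm

**Algorithm 2.14.** Run Algorithm 2.2, performing Step 4 as follows. Put
$$G_i=\min_{j\le i}\Delta_j,\qquad\bar t_i=G_i/(250n^2).$$
Determine $p$ by the first case that applies.

(a) If $f(x_i)-\min_{P_{i+1}}f\ge\Delta_i/8$, take $p=\mathrm{Nr}(P_{i+1})$.

(b) If $f(x_i)-\min_{P_i}f\le2n\delta$, take $p=\mathrm{Nr}([x_i,y_i])$.

(c) Call Subprocedure 2.6 with $P_{i+1},x_i,y_i,\bar t_i$ and $\kappa=0$. Accept its output $p$ if $\langle p,y_i-p\rangle\ge0$.

(d) Otherwise repeat the call with $\kappa=2n/\Delta_i$, and accept its output.

Set $C_i=\mathrm{co}\{x_i,y_i,p\}$. ⊠

By (1.1) and Lemma 2.10(b), condition (2.5) holds in every case. Thus this is a rule, and $x_{i+1}=p$.

**Theorem 2.15.** Algorithm 2.14 solves Problem 2.1 in $O(n\ell^2+n^2\ell)$ iterations, where $\ell=\log(2/(\rho\epsilon^2))$. The implied constant is absolute.

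**Proof.** Suppose that iteration $k$ reaches Step 4, and consider iterations $0,\dots,k-1$. The errors $E_i$ are nonincreasing. By (2.3), $E_i\le G_i$ and $E_k\ge\omega^2/8$. Since $E_0\le1/2$, we have $\log(E_0/E_k)\le2\ell$. With $D_i=E_i-E_{i+1}$, it follows that

$$\sum_{i<k}\frac{D_i}{\bar t_i}\le250n^2\sum_{i<k}\frac{E_i-E_{i+1}}{E_i}\le500n^2\ell.\tag{2.16}$$

Call iteration $i$ *exceptional* if it uses case (a), or if $i\ge1$ and $\Delta_i<G_{i-1}/2$. Case (a) gives $E_{i+1}\le\frac78E_i$, so it occurs at most $16\ell$ times. Since $\omega\le G_i\le2$, the other event occurs at most $2\ell$ times.

Put $\Phi_i=B_{P_i}(x_i)$. In case (a), $\Phi_{i+1}\le\Phi_i+V$. In the other cases, Lemmas 2.10(a) and 2.13 give
$$\Phi_{i+1}\le\Phi_i+D_i/\bar t_i .$$
Call one of these iterations *productive* if the inequality holds with $1/20$ to spare. Case (b) is always productive. So is case (c) or (d) whenever

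$$B_{P_{i+1}}(x_i)\le B_{P_i}(x_i)-\tfrac1{20}.\tag{2.17}$$

Summing, and using (1.4) and (2.16), bounds the number of productive iterations by
$$20\big((16\ell+1)V+500n^2\ell\big)=O(n\ell^2+n^2\ell).$$

It remains to show that any three consecutive iterations include an exceptional or a productive one. Suppose that $i,i+1,i+2$ do not. Then all three use case (c) or (d), and (2.17) fails for each. The accepted calls in iterations $i$ and $i+1$ have $t\ge\delta$. Otherwise, by Lemma 2.10(c), the next iteration would use case (b).

Consider the accepted call in iteration $j\in\{i,i+1\}$. Lemma 2.11 gives
$$11nt>\langle z,x_{j+1}-y_{j+1}\rangle=(1-\kappa t)\Delta_{j+1}-\kappa t\langle x_j,y_{j+1}-x_{j+1}\rangle .$$
Since iteration $j+1$ is not exceptional, $(1-\kappa t)\Delta_{j+1}\ge G_j/4\ge62n^2t$. Hence $\kappa\ne0$, and
$$\langle x_j,y_{j+1}-x_{j+1}\rangle>20n\Delta_j .$$

In particular, iteration $i+1$ uses case (d). On the other hand, $\langle x_i,x_i-x_{i+1}\rangle\le\Delta_i$, so the last display with $j=i$ yields
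$$\langle x_i,y_{i+1}-x_i\rangle\ge19n\Delta_i .$$
Lemma 2.12, with $u=x_i$, shows that case (c) is accepted in iteration $i+1$. This contradiction completes the proof. ⊠

The value $B_P(x)$ is the same in every $n$-dimensional Euclidean space containing $P$. The theorem therefore also holds for a finite dimensional set in the unit ball of a Hilbert space. One may take for $n$ any known bound on the dimension of its linear span, such as $\dim(C)+1$. The span itself need not be known.

## 3. Performance

### 3.1. A Lower Bound for Every Rule

The following theorem uses much less than (2.5). In particular, it covers the relaxed step of [H2, Corollary 2.23], provided that the iterates stay in the known hull.

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $L\ge40\log n$ and $\epsilon,\rho\le e^{-L}$. There are a polytope $C$ in the unit ball of $\mathbf R^n$ and a point $x_0\in C$ for which every sequence satisfying

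$$x_{i+1}\in P_{i+1},\qquad\|x_{i+1}\|\le\min\{\|x_i\|,\|y_i\|\}\tag{3.2}$$

takes at least $cnL^2$ iterations to pass a stopping test of Algorithm 2.2.

**Proof.** We force the method to visit a sequence of points $a_s$. After finding $a_s$, it is confined by (3.2) to a very small neighborhood of that point. Enlarging this neighborhood by a constant factor then costs order $n$ contact points. We scale into the unit ball at the end.

*The polytope.* Put
$$S=\lfloor L/20\rfloor\ge2,\qquad N=n-2,\qquad\beta=16^{-S}/\sqrt N .$$
For $1\le s\le S$, let $p_s=(-1/4)^s$ and
$$a_s=(1+2p_s^2,\ p_s,\ p_s^2)\in\mathbf R^3\subset\mathbf R^n .$$
Then $1\le\|a_s\|\le1.2$ and $\|a_r-a_s\|\le1$. With $\theta=p_r/p_s$,
$$\langle a_s,a_r\rangle=1+2p_s^2+p_s^2\big((2+5p_s^2)\theta^2+\theta\big).$$
The last parenthesis is at least $28$ for $r<s$, lies in $[3,4]$ for $r=s$, is at most $-1/10$ for $r=s+1$, and is at least $-1/64$ for $r>s+1$. Therefore

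$$\langle a_s,a_r-a_s\rangle\ge16^{-S}\ \ (r<s),\qquad\langle a_s,a_r-a_{s+1}\rangle\ge16^{-S}\ \ (s<S,\ r\ne s+1).\tag{3.3}$$

The vector $h_s=(p_s^2,-2p_s,1-2p_s^2)$ has norm at most $1.01$, and $\langle h_s,a_r\rangle=(p_r-p_s)^2$. For $r\ne s$ this is at least $14\cdot16^{-S}$. Choose an orthonormal basis $g_{s1},\dots,g_{sN}$ of $\mathrm{span}(h_s)\oplus(\mathbf R^3)^\perp$ whose sum is a positive multiple of $h_s$. Then
$$\langle g_{sj},a_s\rangle=0,\qquad\langle g_{sj},a_r\rangle\ge13\beta\quad(r\ne s).$$

For $1\le k\le S$, define
$$T_k=\frac{8^{k-S}\beta}{100\sqrt N},\qquad c_{sjk}=g_{sj}-T_k\frac{a_s}{\|a_s\|^2},\qquad q_{sjk}=a_s+T_k^{-2}c_{sjk}.$$
These vectors satisfy

$$\|c_{sjk}\|\le2,\qquad\langle a_s,c_{sjk}\rangle=-T_k,\qquad\langle a_r,c_{sjk}\rangle\ge12\beta\quad(r\ne s).\tag{3.4}$$

*Group $s$* consists of $a_s$ and the points $q_{sjk}$, and $k$ is the *level* of $q_{sjk}$. Let $C$ be the hull of all the groups, and let $x_0=a_1$. If a contact point is a convex combination of tied generators, we regard one such representation as fixed and all its generators as known. Since ties could then reveal several generators at once, **in this theorem and in Theorem 3.7 we take the contact point routine to return a generator**, with ties among generators broken arbitrarily. This restricts the convention of Section 2.2, and suffices for a worst-case lower bound.

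*Confinement.* Say that the method is in *stage $s$* if $a_s$ is known and all known generators belong to groups $1,\dots,s$. Fix $s<S$ and an iterate $x$ in this stage. By (3.2), $\|x\|\le\|a_s\|$.

Let $b_j$ be the largest $T_k$ for which $q_{sjk}$ is known, or zero if there is none. Thus $\|b\|\le\beta/100$. By (3.3) and (3.4), for every point $q$ of an earlier group, $q-a_s$ lies in the convex cone $\{w:\langle a_s,w\rangle\ge\beta\|w\|\}$. Hence
$$x-a_s=w+\sum_{j,k}\lambda_{jk}c_{sjk},$$
where $w$ lies in this cone, $\lambda_{jk}\ge0$, and only known points occur. Since $\sum_k\lambda_{jk}=\langle x-a_s-w,g_{sj}\rangle$,
$$\langle a_s,x-a_s\rangle\ge\beta\|w\|-\|b\|\big(\|x-a_s\|+\|w\|\big)\ge-\|b\|\,\|x-a_s\| .$$
Together with $\|x\|^2\le\|a_s\|^2$, this gives

$$\|x-a_s\|\le2\|b\|\le\beta/50.\tag{3.5}$$

By (3.3)–(3.5), $\langle x,c_{rjk}\rangle>0$ for $r>s$, and $\langle x,a_r-a_{s+1}\rangle>0$ for $r>s+1$. The contact point at $x$ is therefore either $a_{s+1}$ or a member of groups $1,\dots,s$. So no stage is skipped. The same estimates give
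$$\|x\|\ge\tfrac12,\qquad\langle x,x-a_{s+1}\rangle\ge\tfrac12\,16^{-S}\|x\|^2\ge\rho\|x\|^2 .$$
Thus Step 3 cannot stop the method during stage $s$.

*The length of a stage.* Suppose that group $s$ has no known point above level $k$, and fewer than $N/64$ known points of level $k$. Then $\|b\|^2\le NT_k^2/32$. By (3.5),
$$u:=\min_j\langle x,g_{sj}\rangle\le T_k/\sqrt8,\qquad\alpha:=\langle x,a_s\rangle/\|a_s\|^2\in[0.98,1].$$
The minimum of $\langle x,q_{sjl}-a_s\rangle$ over $j$ is $-(\alpha T_l-u)/T_l^2$. Put $H=\alpha T_k-u$, so that $H\ge T_k/2$. For $l>k$,
$$\frac{\alpha T_l-u}{T_l^2}\le\frac{H+T_l}{T_l^2}\le\frac{H}{64T_k^2}+\frac1{8T_k}<\frac H{T_k^2}.$$
Also $H/T_k^2\ge50>|\langle x,a_{s+1}-a_s\rangle|$. So the contact point is neither $a_{s+1}$ nor a point of group $s$ above level $k$.

It follows that at least $N/64$ points of each level are returned before the stage ends. The first $S-1$ stages take at least $(S-1)SN/64\ge cnL^2$ iterations.

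*Scaling.* Every point of $C$ has norm at most $R=3T_1^{-2}\le500N^2\,2^{14S}$. Divide $C$ by $R$. The iterates above then have norm at least $1/(2R)$, which exceeds $e^{-L}$ because $L\ge40\log n$. Thus Step 1 cannot stop the method either. ⊠

The polytope depends on $n$ and $L$, but not on the rule. The rule may be randomized, and may even know $C$.

**Corollary 3.6.** Let $n\ge3$, $L\ge40n$ and $\epsilon=\rho=e^{-L}$. The least worst-case number of iterations of Algorithm 2.2, over all rules, is $\Theta(nL^2)$, with absolute constants. Here the worst case is over the instances of Problem 2.1 and their contact point routines.

**Proof.** Combine Theorems 2.15 and 3.1. ⊠

### 3.2. Keeping and Discarding Contact Points

Call a method *selective* if each $x_{i+1}$ is the nearest point in the hull of some subset of $\{x_0,y_0,\dots,y_i\}$, and $\|x_{i+1}\|\le\|x_0\|$. This includes Wolfe's method, Hauser's extension and the fully corrective method. It also includes every way of keeping further contact points along with the vertices of the nearest face. It does not include the methods of Gilbert and Barr, which retain $x_i$ as a vertex.

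**Theorem 3.7.** Let $n\ge2$, $\epsilon\le2^{-10n^2}$ and $0<\rho<1$. There are a polytope in the unit ball of $\mathbf R^n$, a contact point routine and an initial point for which every selective method takes at least $2^{n-1}-1$ iterations to pass a stopping test of Algorithm 2.2.

**Proof.** Let $m=n-1$ and $\eta=100^{-m}$. Write $x=(x^0,\dots,x^m)$ and $X_j=\eta^{-j}x^j$. For $1\le j\le m$ and $\sigma\in\{0,1\}^{j-1}$, define $c_\sigma$ by
$$\langle x,c_\sigma\rangle=X_j-x^0+2\sum_{r=1}^{j-1}\big(\sigma_rx^0+(1-2\sigma_r)X_r\big).$$
Put $e_0=(1,0,\dots,0)$, and call $q_\sigma=e_0+4^jc_\sigma$ a point of level $j$. Let $C$ be the hull of $e_0$ and these points, and start at $e_0$. Label $e_0$ by zero. Label $q_\sigma$ by the integer whose $m$ binary digits are $\sigma10\cdots0$.

Let $x$ be the nearest point in the hull of some of these generators, with $\|x\|\le1$. Fix a convex representation of $x$ by them, and call the generators with positive weight *active*. By (1.1), each active $q$ satisfies $\langle x,q\rangle=\|x\|^2$.

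*The weights are small.* Let $\mu_j$ be $4^j\eta^{-2j}$ times the total weight at level $j$, and put $\theta=4m\eta^2\max_j\mu_j$. Expanding $x$ gives
$$|X_j-\mu_j|\le\theta,\qquad|x^0-1|\le\theta .$$
If $\mu_j=0$, then $|X_j|\le\theta$. Otherwise an active point of level $j$ has
$$|\langle x,c_\sigma\rangle|=4^{-j}\big|\|x\|^2-x^0\big|\le\tfrac12,$$
so $|X_j|\le2m+2\sum_{r<j}|X_r|$. Induction gives $|X_j|\le3^{j-1}(2m+\theta)$. Hence $\theta\le4m3^m\eta^2(m+\theta)$, which implies $3^m\theta<1/100$.

The total weight outside $e_0$ is at most $\theta$, so $e_0$ is active. Therefore $x^0=\|x\|^2$, and $\langle x,c_\sigma\rangle=0$ for every active $q_\sigma$.

*The point encodes an integer.* Put $\xi_j=X_j/x^0$. Let $b_j=1$ if $\mu_j>0$, and $b_j=0$ otherwise. We claim that $|\xi_j-b_j|\le2\theta\,3^{j-1}$, and that an active point of level $j$ must have $\sigma=b_1\cdots b_{j-1}$.

This is immediate when $\mu_j=0$. Otherwise assume the claim at the earlier levels, and take an active $q_\sigma$ of level $j$. Let $d(\sigma)$ be the Hamming distance from $\sigma$ to $b_1\cdots b_{j-1}$. The equation $\langle x,c_\sigma\rangle=0$ gives
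$$|\xi_j-1+2d(\sigma)|\le2\sum_{r<j}|\xi_r-b_r|\le2\theta\,3^{j-1}.$$
Since $\xi_j\ge-2\theta$, we must have $d(\sigma)=0$. This proves the claim. In particular, the integer $b$ with binary digits $b_1\cdots b_m$ is the label of an active point.

*The contact point adds one.* For every $\sigma$ of level $j$, the number $\langle x,c_\sigma\rangle/x^0$ is within $1/50$ of the integer $b_j-1+2d(\sigma)$.

- If this integer is positive, $e_0$ is better than $q_\sigma$.
- If it is zero, $q_\sigma$ is active, and hence already known.
- It equals $-1$ exactly when $b_j=0$ and $d(\sigma)=0$. Among these points, the factor $4^j$ makes the one with largest $j$ best. Its label is $b+1$.

The largest known label thus grows by at most one per iteration. For $i<2^m-1$, the integer encoded by $x_i$ is at most $i$, so it has a zero digit. Then $\langle x_i,y_i\rangle<0$ and $\|x_i\|\ge1/2$. Finally, all generators have norm at most $2^{10m^2}$. After division by this number, neither stopping test holds at these iterates. ⊠

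With $\epsilon=2^{-10n^2}$ and $\rho=1/2$, Algorithm 2.14 solves the same instance in $O(n^5)$ iterations.

### 3.3. Conclusion

For $n\ge3$ and $L\ge40n$, the best choice of the inner set needs order $nL^2$ contact points in the worst case. One suitably weighted average of the known points, added to Gilbert's segment, attains this order. No selective method has a bound polynomial in $n$ and $L$. A uniform bound linear in $L$ requires giving up at least one of the conditions in (3.2).

Algorithm 2.14 stores all contact points and evaluates the barrier exactly. We have not bounded its arithmetic cost or tested it numerically. It also remains open whether the term $n^2L$ is needed when $L$ is much smaller than $n$.
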